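# Synchronizing a One-Factor Panel with Price-Triggered Trades: The Exact Resolution Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling the asynchronous trades of many assets can reveal their common component at a finer time scale than the trading interval of any one asset. We determine how much finer when prices trigger the trades. The model has $N$ identical assets, driven by one Brownian factor and independent Brownian noise with constant volatilities. Each asset starts at a uniform position within a tick and trades whenever its price is one tick from its last record, of order $m$ times in all. We find an exponent $\chi$ such that, for every $\delta>0$, the common increment matrix on an equally spaced grid of $n$ points is consistently estimable if $n\le mN^{\chi-\delta}$. If $n\ge mN^{\chi+\delta}$, no estimator asymptotically improves on the zero matrix. For a weak factor of strength $\alpha<1$, $\chi=\alpha$. For a strong factor, $\chi=2/(1+2\gamma(\beta))$, where $\beta$ is the ratio of common to idiosyncratic volatility and $\gamma$ is the Mallein–Miłoś exponent of Brownian motion above a Brownian wall. In this case $\chi$ falls from one to zero as $\beta$ grows, so less idiosyncratic noise means coarser synchronization. The exponent is attained by solving an optimal stopping problem driven by the counts of up and down trades.

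*Key words:* High-Frequency Data; Asynchronous Trading; Endogenous Sampling; Lower Bound; Optimal Stopping; Persistence Exponent.

## 1. Introduction

Recorded prices are stale, and they are refreshed at different times for different assets. A standard explanation is that trading is costly: a price is updated only when the efficient price has moved far enough from it (Lesmond et al. 1999). Trading times are then stopping times of the prices. When prices share a factor, so do their trading times.

Kong et al. (2025) synchronize a large panel by treating its latent increments as a low-rank matrix plus noise. They fit this matrix to the observed duration returns under a nuclear norm penalty. Their theory allows weak factors, and it allows durations that are stopping times. Their rates are expressed through the factor strength and an average duration length. This raises the question of what any method could achieve with such data. How fine can the grid be before the common increments become unrecoverable, and do the durations and the factor strength determine the answer?

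Two streams of earlier work bear on this question. The first aligns or imputes asynchronous prices in order to estimate covariances; see Barndorff-Nielsen et al. (2011), Zhang (2011) and Shephard and Xiu (2017). The second estimates volatility and covariation from endogenous times, including hitting times of a price grid; see Fukasawa (2010), Robert and Rosenbaum (2012) and Li et al. (2014). These papers keep the number of assets fixed, and their targets are integrated quantities. Recovering individual increments between an asset's trades requires a growing cross-section.

In this paper, we answer the question for a one-factor Brownian panel of identical assets that trade at one-tick moves. With $N$ assets and of order $m$ trades per asset, the finest recoverable equally spaced grid has $mN^{\chi+o(1)}$ points, where

$$
\chi=\begin{cases}\alpha, & \text{for a weak factor of strength }\alpha<1,\\[4pt] \dfrac{2}{1+2\gamma(\beta)}, & \text{for a strong factor with signal-to-noise ratio }\beta.\end{cases}\tag{1}
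$$

Here $T^{-\gamma(\beta)+o(1)}$ is the probability that a Brownian motion stays above a frozen path of $\beta$ times another Brownian motion until time $T$. The reason it appears is that a large common move makes the assets near a trading barrier trade together. Few assets are then left near that barrier to register the next small move, until idiosyncratic noise replenishes them.

Three results from probability are closest to our argument. Mallein and Miłoś (2018) prove that $\gamma$ exists and exceeds $1/2$; their theorem is our main external input. Ledger (2014) shows that the boundary regularity of a large portfolio with absorption depends on the correlation between assets, using second moments. We need the behavior along a typical factor path instead. Ekström and Janson (2016) recover a single barrier from the exact law of its passage time by optimal stopping, and our estimator builds on their idea. It must also handle two barriers with resetting, sampling error and an unknown volatility.

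Our work makes three contributions. First, we prove the lower bound behind (1) for all estimators, even those that know the model parameters. To our knowledge, this is the first resolution bound for a large panel with price-triggered trades. Second, we attain the exponent with a real-time estimator of the synchronous equally weighted index that uses neither the volatilities nor the factor strength. Third, we show that durations and factor strength do not determine the resolution. Strong-factor panels in which each single asset has the same law can have any exponent $\chi\in(0,1)$.

The theorems of Kong et al. (2025) concern the pooled grid of all trading times, and they require bounds on that grid that are independent of the prices. We neither assume nor verify this requirement, so our results are not a counterexample to theirs. They limit what any extension to price-triggered trading can deliver on an equally spaced grid, such as the one-minute grid of their empirical study.

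Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and Model Specification

### 2.1. Price-Triggered Trading and the Potential Increment Matrix

For $i=1,\dots,N$ and $0\le t\le1$, the efficient log-prices are

$$
X_{it}=\varepsilon\zeta_i+a_NW_t+\sigma Z_{it},\qquad a_N=aN^{(\alpha-1)/2}.\tag{2}
$$

The squared norm of the loading vector is $a^2N^\alpha$, so $\alpha$ is the factor strength of Kong et al. (2025). The tick size is $\varepsilon$.

The recorded price $S_{it}$ starts at $0$. It stays constant until $|X_{it}-S_{it-}|=\varepsilon$. At that moment the asset trades and $S_{it}$ is reset to $X_{it}$. We call the trade *up* or *down* according to the sign of the change. The data are the paths $S_i$ and the initial values $X_{i0}$. Put $m=\varepsilon^{-2}$, which is the order of the expected number of trades per asset.

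The target is the $N\times n$ matrix of common increments, with the relative Frobenius risk:

$$
\Pi_{ij}=a_N\big(W_{j/n}-W_{(j-1)/n}\big),\qquad \mathcal R(\widehat\Pi)=\frac{\mathbb E\|\widehat\Pi-\Pi\|_F^2}{\mathbb E\|\Pi\|_F^2}.
$$

Let $\mathcal R^*$ be the infimum of this risk over all estimators, which may depend on $(a,\sigma,\alpha)$. The zero matrix shows that $\mathcal R^*\le1$. We also estimate the synchronous index $\bar X_t=N^{-1}\sum_iX_{it}$. Its previous-tick version is $\bar S_t=N^{-1}\sum_iS_{it}$.

### 2.2. The Estimator

Fix $t>0$ and let $R=\min(mt,\log^2N)$. For $0\le r\le R$, let $N\widehat U(r)$ and $N\widehat D(r)$ be the numbers of up and down trades in the panel during $(t-r/m,\,t]$. We add a margin for sampling error:

$$
\widetilde U=\widehat U+\psi(\widehat U),\qquad \widetilde D=\widehat D+\psi(\widehat D),\qquad \psi(x)=L\sqrt{x/N}+L^2/N,\qquad L=\log^5N .
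$$

Let $B$ be an auxiliary standard Brownian motion. The symbols $\mathbb E_B$ and $\mathbb P_B$ integrate over $B$ only. A *rule* is a pair $(\tau,A)$, where $\tau\le R$ is a stopping time of $B$ and $A$ is an event determined by $B$ up to time $\tau$. For a candidate volatility $v$, define

$$
\widehat G_v(\tau,A)=\mathbb E_B\big[(vB_\tau-\widetilde U(\tau))1_A-\widetilde D(\tau)1_{A^c}\big],
$$

$$
J^+(v)=\sup_{\mathbb P_B(A)>0}\frac{\widehat G_v(\tau,A)}{\mathbb P_B(A)},\qquad J^-(v)=\sup_{\mathbb P_B(A^c)>0}\frac{\widehat G_v(\tau,A)}{\mathbb P_B(A^c)}.\tag{3}
$$

With $p=\mathbb P_B(A)$, we have $\widehat G_v\le|v|\sqrt{R\min(p,1-p)}-L^2/N$, so both suprema are finite. They are convex in $v$, and they are even by reflection of $B$. They are negative at $v=0$, and the rule $(R,\{B_R>0\})$ shows that they tend to infinity. Hence both are nondecreasing on $[0,\infty)$, and there is a unique $\widehat v>0$ with

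$$
J^+(\widehat v)+J^-(\widehat v)=1.
$$

Our index estimator corrects the previous-tick index:

$$
\widehat I_t=\bar S_t+\varepsilon\big(J^+(\widehat v)-\tfrac12\big),\qquad \widehat I_0=\bar X_0.\tag{4}
$$

It uses only $N$, $\varepsilon$ and the data up to time $t$. For a constant $c>0$, let $\widehat\Pi^c_{ij}$ be $\widehat I_{j/n}-\widehat I_{(j-1)/n}$ clipped at $\pm cN^{(\alpha-1)/2}n^{-1/2}$. The clipping is the only step that uses $\alpha$. It serves to turn convergence in probability into a risk bound.

**Remark 1 (Computation).** Consider the value function

$$
V_v(y)=\sup_\tau\mathbb E_B\max\{-\widetilde D(\tau),\;y+vB_\tau-\widetilde U(\tau)\}.
$$

Then $J^+(v)=-\inf\{y:V_v(y)>0\}$ and $J^-(v)=\sup\{y:V_v(y)>y\}$. The counts are left-continuous step functions of $r$. Delaying $\tau$ to the next lag of a recorded trade, or to $R$, therefore leaves $\widehat G_v$ unchanged. Thus $V_v$ is given by a finite backward induction, with one Gaussian convolution and one maximum per trade. In particular, (4) is measurable.

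### 2.3. Technical Assumptions and the Persistence Exponent

**Assumption 1.** The processes $W,Z_1,\dots,Z_N$ are independent standard Brownian motions. The $\zeta_i$ are independent of them and of each other, and uniform on $(-1/2,1/2)$. The constants $a,\sigma>0$ and $\alpha\in(0,1]$ are fixed. The tick size $\varepsilon=\varepsilon_N\in(0,1]$ is an arbitrary sequence, and $N\to\infty$.

The number of trades per asset may thus stay bounded or grow at any rate.

For independent standard Brownian motions $B$ and $W$, let

$$
Q_\beta(T)=\mathbb P\big(1+B_u\ge\beta W_u\text{ for all }u\le T\mid W\big).
$$

Mallein and Miłoś (2018, Theorem 1.1) prove that, as $T\to\infty$,

$$
\frac{\log Q_\beta(T)}{\log T}\longrightarrow-\gamma(\beta)\quad\text{almost surely and in }L^1.\tag{5}
$$

The function $\gamma$ is deterministic, finite, even and convex. On $[0,\infty)$ it increases strictly from $\gamma(0)=1/2$ to infinity. We also use two standard facts recorded in their Section 2. Increasing events for Brownian motion are positively correlated (the FKG inequality), and $-\log Q_\beta(T)$ is convex in $\beta$. Their theorem includes the terminal condition $B_T>\beta W_T$; by the FKG inequality, removing it changes the logarithm by $o(\log T)$.

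Set

$$
\gamma_*=\begin{cases}\gamma(a/\sigma),&\alpha=1,\\ 1/2,&\alpha<1,\end{cases}\qquad \kappa=\tfrac12+\gamma_*,\qquad \chi=\alpha/\kappa .
$$

This agrees with (1) for $\beta=a/\sigma$. In both cases,

$$
1-\alpha+\chi=1/\kappa.\tag{6}
$$

## 3. Main Theoretical Results

The first result describes the pooled grid, whose expected number of points is of order $mN$.

**Theorem 1.** *Under Assumption 1, for each fixed $t\in(0,1)$, the interval between consecutive pooled trading times that contains $t$ has length $m^{-1}N^{-1/\kappa+o_P(1)}$.*

For a strong factor, $\kappa>1$. A given time then lies in an interval that is longer than $1/(mN)$ by a power of $N$. The next result shows that the square root of this length is the best accuracy for the index.

**Theorem 2.** *Under Assumption 1, fix $t_0\in(0,1]$ and $\eta>0$.*

*(a) The estimator (4) satisfies*

$$
\sup_{t_0\le t\le1}\mathbb P\big(|\widehat I_t-\bar X_t|>\varepsilon N^{-1/(2\kappa)+\eta}\big)\to0 .
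$$

*(b) With $T$ ranging over all estimators based on the full data,*

$$
\sup_{t_0\le t\le1}\ \sup_T\ \mathbb P\big(|T-\bar X_t|\le\varepsilon N^{-1/(2\kappa)-\eta}\big)\to0 .
$$

Neither later trades nor knowledge of the parameters can therefore improve the exponent of (4). Our main result concerns the increment matrix.

**Theorem 3.** *Under Assumption 1, fix $\delta>0$.*

*(a) If $n\ge mN^{\chi+\delta}$, then $\mathcal R^*\to1$.*

*(b) If $n\le mN^{\chi-\delta}$, then $\limsup_N\mathcal R(\widehat\Pi^c)\le e^{-c^2/(2a^2)}$ for every $c>0$. In particular, $\mathcal R^*\to0$.*

**Remark 2 (Durations Do Not Determine the Resolution).** Let $\alpha=1$ and hold $a^2+\sigma^2$ and $\varepsilon$ fixed. The law of each asset's record, including all of its durations, is then fixed. As $a/\sigma$ ranges over $(0,\infty)$, however, $\chi$ takes every value in $(0,1)$.

**Remark 3 (A Stronger Factor Can Be Harder to Synchronize).** Among weak factors, $\chi$ increases with $\alpha$. Among strong factors, it decreases strictly with $\beta$. A weak factor with $\alpha>2/(1+2\gamma(\beta))$ is recoverable on a polynomially finer grid than a strong factor with ratio $\beta$.

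We know no closed form for $\gamma$. The following auxiliary bounds come from two standard Gaussian tools, and we use them only to attach numbers to $\chi$. They agree with the quadratic growth conjectured by Mallein and Miłoś (2018, Remark 1.2).

**Proposition 1.** *For $\beta>0$, $\beta^2/4\le\gamma(\beta)\le(1+\beta^2)/2$. Hence, for a strong factor,*

$$
\frac{2}{2+\beta^2}\le\chi\le\frac{4}{2+\beta^2}.
$$

A pairwise return correlation of $0.3$ gives $\chi>0.82$. If idiosyncratic volatility is $18\%$ of total volatility, roughly the noise level in the simulations of Kong et al. (2025), then $\chi<0.13$.

The last result allows liquid and illiquid assets in one panel.

**Corollary 1.** *Suppose that the panel consists of a fixed number of known classes $g$, each containing at least a fixed positive fraction of the assets. Each class satisfies Assumption 1 with $\alpha=1$ and its own $(a_g,\sigma_g,\varepsilon_g)$. The classes share $W$ and are otherwise independent. Put*

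$$
n^*=\max_g\ \varepsilon_g^{-2}N^{\chi_g},\qquad \chi_g=\frac{2}{1+2\gamma(a_g/\sigma_g)} .
$$

*For every $\delta>0$, $\mathcal R^*\to1$ if $n\ge n^*N^\delta$, and $\mathcal R^*\to0$ if $n\le n^*N^{-\delta}$.*

The resolution is set by a single class, which need not be the most liquid. By Proposition 1, a class with $\beta=1$ gives a finer resolution than a class with $\beta=5$ that trades $N^{1/2}$ times as often.

## 4. Conclusion

In a one-factor Brownian panel with price-triggered trades, the cross-section improves the resolution by a factor $N^{\chi+o(1)}$ and no more. For a strong factor, $\chi$ is determined by a persistence exponent and decreases with the correlation between assets. An optimal stopping problem built from signed trade counts attains it.

The results identify the exponent, but not the behavior within a factor $N^{o(1)}$ of the threshold. They do not give the Frobenius risk on the random pooled grid itself. The lower bound applies to the worst case over any larger model that contains (2). We have not proved a matching upper bound with stochastic volatility, continuously varying loadings or microstructure noise.

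## Appendix. Technical Proofs

### A.1. Conventions

Unless stated otherwise, we measure prices in units of $\varepsilon$ and time in units of $1/m$. By Brownian scaling, the model becomes

$$
X_{it}=\zeta_i+F_t+\sigma Z_{it},\qquad F=a_NW,
$$

with tick size one and horizon $m\ge1$. We extend all processes to $[0,\infty)$. Now $R=\min(t,\log^2N)$. Statements are made along arbitrary deterministic sequences $t=t_N\ge t_0$, for a fixed $t_0\in(0,1]$, so they hold uniformly in $t\ge t_0$.

Write $\xi\preceq b$ if $\mathbb P(\xi>N^\eta b)\to0$ for every $\eta>0$. Write $\xi\approx b$ if $\log(\xi/b)=o_P(\log N)$. A quantity is *negligible* if it is $\preceq N^{-k}$ for every $k$, and an event is negligible if its probability is. By Markov's inequality, conditional probabilities of a negligible event are negligible.

Let $\mathbb E^F$ and $\mathbb P^F$ denote conditioning on the path $F$. Given $F$, the assets are independent and identically distributed, and we drop the index $i$ for a generic asset. Put $Y=X-S\in(-1,1)$ and

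$$
\theta_t=\tfrac12+\mathbb E^FY_t,\qquad h(t,z)=\mathbb E^F\lfloor z-Y_t\rfloor^+ .
$$

Let $U(r)$ and $D(r)$ be the conditional expected numbers of up and down trades of one asset in $(t-r,t]$. They are almost surely finite. They are continuous, because a trade at a fixed time requires $X$ to be an integer at that time.

Reflecting all prices preserves the law of the model. It exchanges $U$ with $D$, and $\theta_t$ with $1-\theta_t$. It also exchanges $J^+$ with $J^-$, because $\mathbb E_B[B_\tau1_A]=\mathbb E_B[(-B_\tau)1_{A^c}]$.

### A.2. Four Lemmas

For $z\in\mathbb R$, define the backward path

$$
z_r=z+\sigma B_r+F_{t-r}-F_t,\qquad 0\le r\le t.
$$

For a rule $(\tau,A)$, put

$$
p=\mathbb P_B(A),\qquad G=\mathbb E_B\big[(\sigma B_\tau-U(\tau))1_A-D(\tau)1_{A^c}\big].
$$

The *exit rule from* $z\in(0,1)$ has $\tau=R\wedge\inf\{r:z_r\notin(0,1)\}$ and $A=\{z_\tau>1/2\}$.

The first lemma is an analogue, for two barriers with resetting, of Theorems 2.6 and 2.7 of Ekström and Janson (2016).

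**Lemma 1.** *Almost surely, for every rule and every $z$,*

$$
h(t,z)\ge p(z-\theta_t)+G,\qquad\text{and in particular}\qquad G\le p\theta_t .\tag{7}
$$

*For the exit rule from $z\in(0,1)$,*

$$
h(t,z)\le p(z-\theta_t)+G+e_N,\tag{8}
$$

*where $e_N$ is deterministic and negligible.*

*Proof.* **Step 1: Properties of $h$.** Given $F$, the variable $Y_t$ is uniform modulo one, since $\zeta$ is. (This is the invariance used by Caplin and Spulber 1987.) Hence $\mathbb E^F\lfloor z-Y_t\rfloor=z-\theta_t$. Together with $|Y_t|<1$, this gives $h(t,z)\ge(z-\theta_t)^+$ and

$$
h(t,z)=\begin{cases}0,&z\le0,\\ \mathbb P^F(Y_t\le z-1),&0\le z\le1,\\ z-\theta_t,&z\ge1.\end{cases}\tag{9}
$$

In particular, $0\le\theta_t\le1$. At time zero, $\theta_0=1/2$ and $h(0,z)=(z-1/2)^+$.

**Step 2: A backward representation.** Let $\phi(s,x)=\mathbb E_B\lfloor z-F_t-x+\sigma B_{t-s}\rfloor^+$. For $s<t$, this function is smooth and satisfies $\partial_s\phi+\frac12\sigma^2\partial_x^2\phi=0$. Apply Itô's formula to $\phi(s,Y_s-F_s)$, noting that $Y_s-F_s=\zeta+\sigma Z_s-S_s$ is bounded on $[0,t]$ given $F$.

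A down trade at time $s$ moves $Y$ from $-1$ to $0$. It changes $\phi$ by

$$
\mathbb E_B\big[\lfloor z_{t-s}\rfloor^+-\lfloor z_{t-s}+1\rfloor^+\big]=-\mathbb P_B(z_{t-s}\ge0).
$$

Similarly, an up trade changes $\phi$ by $\mathbb P_B(z_{t-s}\ge1)$. Almost surely there is no trade at $t$, and $z-Y_t\notin\mathbb Z$. Taking expectations and letting $s\uparrow t$ by bounded convergence gives the case $\tau=t$ of

$$
h(t,z)=\mathbb E_B\Big[h(t-\tau,z_\tau)-D(\tau)+\int_0^\tau1_{\{z_r<0\}}\,dD(r)+\int_0^\tau1_{\{z_r\ge1\}}\,dU(r)\Big].\tag{10}
$$

For a stopping time $\tau\le t$, apply that case at the point $(t-\tau,z_\tau)$ and use the strong Markov property of $B$. This proves (10) in general.

**Step 3: The inequalities.** Since $\theta_t-\theta_{t-r}=F_t-F_{t-r}-U(r)+D(r)$, we have

$$
\mathbb E_B\big[(z_\tau-\theta_{t-\tau})1_A-D(\tau)\big]=p(z-\theta_t)+G .
$$

The integrals in (10) are nonnegative, and so is

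$$
h(t-\tau,z_\tau)-(z_\tau-\theta_{t-\tau})1_A.\tag{11}
$$

This proves the first inequality in (7). The second is the case $z=0$.

For the exit rule, the integrals vanish. By Step 1, (11) vanishes if $z_\tau\in\{0,1\}$ or $\tau=t$. Otherwise it is at most one, and the path has stayed in $(0,1)$ for a time $\log^2N$. Looking at integer times, this has probability at most

$$
e_N=\mathbb P_B(|\sigma B_1|<1/2)^{\lfloor\log^2N\rfloor}.
$$

This proves (8). ∎

**Lemma 2.** *Let $\ell=\ell_N\in(0,1/4]$ with $\log(1/\ell)=O(\log N)$. For the backward path from $z=\ell$, put $q(r)=\mathbb P_B(z_u>0\text{ for all }u\le r)$. Then*

$$
\sup_{0\le r\le R}\big|\log q(r)+\gamma_*\log(1\vee r/\ell^2)\big|=o_P(\log N).\tag{12}
$$

*Moreover, the exit rule from $\ell$ has $p\approx\ell^{2\gamma_*}$, and $h(t,\ell)\approx\ell^{2\kappa}$.*

*Proof.* Let $\beta_N=a_N/\sigma$. The probability $q(r)$ lies between the probabilities that the paths from $\ell/2$ and from $\ell$ stay nonnegative until $r$. By time reversal and scaling, these two processes have the laws of $Q_{\beta_N}(4\sigma^2r/\ell^2)$ and $Q_{\beta_N}(\sigma^2r/\ell^2)$. The arguments are at most $N^k$ for some fixed $k$.

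For fixed $\beta$, the function $\log Q_\beta(T)+\gamma(\beta)\log(1\vee T)$ is almost surely locally bounded, and it is $o(\log T)$ by (5). Its largest absolute value over $T\le N^k$ is thus $o(\log N)$. This proves (12) for $\alpha=1$.

For $\alpha<1$, we have $\beta_N\to0$. The function $f(\beta)=-\log Q_\beta(T)$ is convex and nonnegative, so for large $N$,

$$
|f(\beta_N)-f(0)|\le\beta_N\{f(1)+f(-1)\}.
$$

The right side is $o_P(\log N)$ uniformly in $T\le N^k$. Since $\gamma(0)=1/2$, (12) follows again.

A path that stays positive until $t_0$ and has $z_{t_0}\ge1$ leaves $(0,1)$ at the top. By the FKG inequality,

$$
p\ge q(t_0)\,\mathbb P_B(z_{t_0}\ge1),
$$

and the last factor is bounded away from zero in probability. Conversely, let $r_0=\log^{-4}N$. On $A$, the path either stays positive until $r_0$ or reaches $1$ before $r_0$. The second event is negligible, so $p$ is at most $q(r_0)$ plus a negligible term. Now (12) gives $p\approx\ell^{2\gamma_*}$.

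By (7) and (8), $h(t,\ell)\le p\ell+e_N$. For the reverse bound, let $(p',G')$ belong to the exit rule from $\ell/2$. Since $h\ge0$, (8) gives $p'(\ell/2-\theta_t)+G'\ge-e_N$. Then (7) at $z=\ell$ gives $h(t,\ell)\ge p'\ell/2-e_N$. As $2\kappa=1+2\gamma_*$, the lemma follows. ∎

**Lemma 3.** *The following statements hold for down trades and, by reflection, for up trades.*

*(a) We have $D(R)\preceq1$. With probability tending to one, $0\le\widetilde D(r)-D(r)\le2\psi(D(r))$ for all $r\le R$.*

*(b) If $r=r_N\le\log^{-4}N$ and $\log(1/r)=O(\log N)$, then the $\mathbb P^F$-probability that a given asset makes a down trade in $(t-r,t]$ is $\approx r^\kappa$.*

*(c) We have $\sup_{1/N\le r\le R}D(r)/r^\kappa\preceq1$.*

*Proof.* (a) Let $\nu$ be the number of trades of one asset in $(t-R,t]$. Cut this interval into at most $\Lambda=\lceil\log^6N\rceil$ pieces of length at most $\log^{-4}N$. Two trades in one piece require the price to move by one within it. Hence $\{\nu>\Lambda\}$ is negligible.

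The durations after the first trade are independent Brownian exit times, with variance rate at most $a^2+\sigma^2$. Thus $\mathbb E\nu^2=O(\log^4N)$, and $\mathbb E[\nu;\nu>\Lambda]$ is negligible by the Cauchy–Schwarz inequality. Truncating each asset's count at $\Lambda$ therefore changes $D$ negligibly, uniformly in $r$. It leaves $\widehat D$ unchanged outside a negligible event. In particular, $D(R)\preceq1$.

Let $\mu(r)$ be the conditional mean of a truncated count. Its conditional variance is at most $\Lambda\mu(r)$. By Bernstein's inequality, the average over assets differs from $\mu(r)$ by more than

$$
\sqrt{2\Lambda\mu(r)y/N}+\Lambda y/N
$$

with conditional probability at most $2e^{-y}$. The function $\mu$ is continuous and nondecreasing. Choose at most $N\Lambda+2$ points of $[0,R]$, including the endpoints, such that $\mu$ increases by at most $1/N$ between consecutive points. Take $y=\log^2N$, apply a union bound, and interpolate by monotonicity.

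Since $\Lambda y=o(L^2)$, we obtain $|\widehat D-D|\le o(1)\psi(D)$ uniformly on $[0,R]$, with probability tending to one. As $\psi\ge L^2/N$, also

$$
|\psi(\widehat D)-\psi(D)|\le\big(L^2|\widehat D-D|/N\big)^{1/2}\le o(1)\psi(D).
$$

Thus $\widetilde D-D=(1+o(1))\psi(D)$, which proves (a).

(b) Put $\ell=\sqrt r\log N$. Outside a negligible event, $X$ oscillates by less than $\ell$ on $[t-r,t]$. There is then at most one trade, and a down trade requires $Y_{t-r}\le\ell-1$. By (9) and Lemma 2, applied with $t_0/2$, this has conditional probability $h(t-r,\ell)\approx r^\kappa$.

Conversely, a down trade must occur if $Y_{t-r}\le\sqrt r-1$ and $X_t-X_{t-r}\le-\sqrt r$. These two events are independent given $F$. The first has conditional probability $\approx r^\kappa$. The conditional probability of the second is bounded away from zero in probability, since $(F_t-F_{t-r})/\sqrt r=O_P(1)$.

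(c) Fix an integer $k$. By truncation and (b), $D(r)\preceq r^\kappa$ at each of the points $r=N^{-j/k}$, $1\le j\le k$. Use monotonicity between these points, and $D(R)\preceq1$ for $r\ge N^{-1/k}$. The supremum in (c) is then $\preceq N^{\kappa/k}$, and $k$ is arbitrary. ∎

The last lemma gives the estimator extra information under which the target is still Gaussian.

**Lemma 4.** *Fix $\eta>0$, and let $H=N^{-\chi-\eta}$ and $s=s_N\ge t_0$. There is a $\sigma$-field $\mathcal G$ with the following properties.*

*(a) Outside a negligible event, the data coincide with a $\mathcal G$-measurable variable.*

*(b) For deterministic $0<u=o(H)$, the conditional law of $F_{s+u}-F_s$ given $\mathcal G$ is Gaussian with variance $(1+o_P(1))a_N^2u$.*

*(c) The conditional law of $\bar X_{s+H/2}$ given $\mathcal G$ is Gaussian with variance at least $(1+o_P(1))a_N^2H/4$.*

*Proof.* Put $\ell=\sqrt H\log N$. Let $\mathcal N=\{i:|Y_{is}|\ge1-\ell\}$ and $K=|\mathcal N|$. By (9), Lemma 2, reflection and the conditional Markov inequality,

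$$
K\preceq NH^\kappa=N^{1-\alpha-\kappa\eta}.\tag{13}
$$

Hence $Ka_N^2\to0$ and $K/N\to0$ in probability.

On $[s,s+H]$, write each of $W,Z_1,\dots,Z_N$ as its linear interpolation plus a bridge. Call the bridges $W^\circ,Z_1^\circ,\dots,Z_N^\circ$. They are independent of each other and of the $\sigma$-field $\mathcal O$ generated by the $\zeta_i$ and all the Brownian paths outside $(s,s+H)$. The set $\mathcal N$ is $\mathcal O$-measurable. Let $\mathcal G$ be generated by $\mathcal O$ and the bridges $X_i^\circ=a_NW^\circ+\sigma Z_i^\circ$ for $i\in\mathcal N$.

Outside a negligible event, every price stays within distance $\ell$ of its value at $s$ throughout $[s,s+H]$. No asset outside $\mathcal N$ then trades in this window. Replacing its price there by the linear interpolation leaves its entire record unchanged. The records after this replacement are $\mathcal G$-measurable, which proves (a).

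Given $\mathcal O$, the Gaussian process

$$
W^\circ-\frac{a_N}{\sigma^2+Ka_N^2}\sum_{i\in\mathcal N}X_i^\circ
$$

is uncorrelated with every $X_i^\circ$, $i\in\mathcal N$. Given $\mathcal G$, therefore, $W^\circ$ is Gaussian, and its covariance is that of a bridge multiplied by

$$
\lambda=\frac{\sigma^2}{\sigma^2+Ka_N^2}=1+o_P(1).
$$

The variance in (b) is $\lambda a_N^2u(1-u/H)$. For (c), the index equals a $\mathcal G$-measurable term plus

$$
(1-K/N)\,a_NW^\circ+\frac{\sigma}{N}\sum_{i\notin\mathcal N}Z_i^\circ .
$$

These two summands are conditionally independent and Gaussian. At the midpoint, the first has variance $(1-K/N)^2\lambda a_N^2H/4$. ∎

### A.3. Proofs of the Main Results

**Proof of Theorem 1.** Let $0<\eta<1/\kappa$, and apply Lemma 3(b) to the intervals $(t-r,t]$ and $(t,t+r]$. For $r=N^{-1/\kappa-\eta}$, a union bound over assets shows that, with probability tending to one, neither interval contains a trade. For $r=N^{-1/\kappa+\eta}$, we have $Nr^\kappa=N^{\kappa\eta}$. By independence given $F$, both intervals then contain a trade with probability tending to one. Dividing by $m$ restores the original time unit. ∎

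**Proof of Theorem 2.** (a) Let $\ell=N^{-1/(2\kappa)}$. Then

$$
\ell\ge N^{-1/2},\qquad \ell^\kappa=N^{-1/2},\qquad \ell^{2\gamma_*}=1/(N\ell).
$$

We work on the event of Lemma 3(a) for both signs of trades.

**Step 1: An upper bound at the true volatility.** For every rule, $\widehat G_\sigma\le G\le p\theta_t$ by (7). Hence $J^+(\sigma)\le\theta_t$.

**Step 2: A lower bound at the true volatility.** Take the exit rule from $\ell$. It depends on $F$, which is harmless because (3) is a supremum over all rules for each realization. By (8), $G\ge p(\theta_t-\ell)-e_N$. Lemma 3(a) then gives

$$
\theta_t-J^+(\sigma)\le\ell+2\psi(U(R))+\frac{e_N+2\,\mathbb E_B\psi(D(\tau))}{p}.\tag{14}
$$

Here $\psi(U(R))\preceq N^{-1/2}\le\ell$. Since $\mathbb P_B(\tau>r)\le q(r)$, Lemma 3(c) and (12) give

$$
\mathbb E_B\sqrt{D(\tau)}\preceq\mathbb E_B(\tau\vee\ell^2)^{\kappa/2}\le\ell^\kappa+\frac\kappa2\int_{\ell^2}^Rr^{\kappa/2-1}q(r)\,dr\preceq\ell^\kappa\Big(1+\int_{\ell^2}^R\Big(\frac r{\ell^2}\Big)^{\kappa/2-\gamma_*}\frac{dr}r\Big).
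$$

Because $\gamma_*\ge1/2$, the exponent $\kappa/2-\gamma_*$ is nonpositive, and the last integral is $O(\log N)$. Thus $\mathbb E_B\psi(D(\tau))\preceq1/N$. Lemma 2 gives $p\approx1/(N\ell)$, so the right side of (14) is $\preceq\ell$.

**Step 3: The unknown volatility.** By Steps 1 and 2 and reflection, there is a variable $\omega\preceq\ell$ such that, with probability tending to one,

$$
\theta_t-\omega\le J^+(\sigma)\le\theta_t,\qquad 1-\theta_t-\omega\le J^-(\sigma)\le1-\theta_t .
$$

In particular, $J^+(\sigma)+J^-(\sigma)\le1$, so $\widehat v\ge\sigma$. Monotonicity in $v$ now yields

$$
\theta_t-\omega\le J^+(\widehat v)=1-J^-(\widehat v)\le\theta_t+\omega .
$$

Finally, the $Y_{it}$ are bounded and independent given $F$, so $\bar X_t-\bar S_t=\theta_t-\frac12+O_P(N^{-1/2})$. Hence $|\widehat I_t-\bar X_t|\preceq\ell$.

(b) Apply Lemma 4 with $s=t-H/2$ and with $t_0/2$ in place of $t_0$. By part (a) of that lemma, we may take $T$ to be $\mathcal G$-measurable. By (6), $a_N^2H=a^2N^{-1/\kappa-\eta}$. With probability tending to one, the conditional standard deviation of $\bar X_t$ is therefore at least $(a/4)N^{-1/(2\kappa)-\eta/2}$. On that event, any interval of length $2N^{-1/(2\kappa)-\eta}$ has conditional probability $O(N^{-\eta/2})$. ∎

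**Proof of Theorem 3.** (a) Put $u=m/n\le N^{-\chi-\delta}$. Each entry of $\Pi$ has the form $f=F_{s+u}-F_s$ with $s=(j-1)u$. Suppose that $s\ge t_0$, and apply Lemma 4 with $\eta=\delta/2$, so that $u=o(H)$.

Among intervals of a given length, a Gaussian law gives the most mass to the one centered at its mean. Hence, for every fixed $M$ and a standard normal $\xi$,

$$
\mathbb E\Big[\frac{(T-f)^2}{a_N^2u}\wedge M\Big]\ge\mathbb E[\xi^2\wedge M]-o(1),
$$

uniformly over estimators $T$ and over these entries. Since $n\to\infty$, they form a fraction at least $1-t_0-o(1)$ of all entries. Therefore

$$
\liminf_N\mathcal R^*\ge(1-t_0)\,\mathbb E[\xi^2\wedge M].
$$

Let $M\to\infty$ and $t_0\to0$.

(b) We return to the original units. An entry of $\Pi$ has standard deviation $d=a_Nn^{-1/2}$. By (6),

$$
d\ge a\,\varepsilon N^{-1/(2\kappa)+\delta/2}.
$$

Call a column *good* if neither of its endpoints lies in $(0,t_0)$. At most $2t_0n$ columns are not good.

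An increment of $\bar X$ differs from $\Pi_{ij}$ by a centered normal variable with variance $\sigma^2/(Nn)=o(d^2)$. Together with Theorem 2(a), this gives

$$
\widehat I_{j/n}-\widehat I_{(j-1)/n}=\Pi_{ij}+o_P(d)
$$

uniformly over good columns. The clipping level is $(c/a)d$, and clipping is bounded and $1$-Lipschitz. On good columns, the mean squared error divided by $d^2$ therefore converges uniformly to

$$
\mathbb E(|\xi|-c/a)_+^2=2\int_0^\infty x^2\,\frac{e^{-(x+c/a)^2/2}}{\sqrt{2\pi}}\,dx\le e^{-c^2/(2a^2)}.
$$

On the other columns it is at most $(1+c/a)^2$. Letting $t_0\to0$ proves the risk bound. Letting $c\to\infty$ gives $\mathcal R^*\to0$. ∎

**Proof of Corollary 1.** If $n\le n^*N^{-\delta}$, apply Theorem 3(b), with $\delta/2$, to a class $g$ attaining the maximum. Pass to subsequences if this class changes with $N$. Multiplying the estimated row by $a_{g'}/a_g$ estimates the rows of any other class $g'$ with the same relative risk.

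If $n\ge n^*N^\delta$, repeat the proof of Lemma 4 with one common window of length $N^{-\delta/2}/n^*$ in the original time unit. In the units of class $g$, its length is at most $H_g=N^{-\chi_g-\delta/2}$. Define $\mathcal N$ within that class using $\ell=\sqrt{H_g}\log N$.

By (13) with $\alpha=1$, the set $\mathcal N$ is empty in every class with probability tending to one. The data thus coincide with an $\mathcal O$-measurable variable with probability tending to one, and the bridge of $W$ is independent of $\mathcal O$. The grid step is at most $N^{-\delta/2}$ times the window length. The argument for Theorem 3(a) now applies to every row. ∎

**Proof of Proposition 1.** For the upper bound, we use the reverse hypercontractive inequality of Borell (1982) in the following form. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0<\varrho<1$, then every Borel set $C$ satisfies

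$$
\mathbb E\log\mathbb P(\xi\in C\mid\xi')\ge(1-\varrho^2)^{-1}\log\mathbb P(\xi\in C).
$$

The Brownian motions $(B-\beta W)/\sqrt{1+\beta^2}$ and $-W$ have correlation $\varrho=\beta/\sqrt{1+\beta^2}$. Apply the inequality to their normalized increments on a dyadic partition of $[0,T]$, with $C$ describing survival at the partition points. Refining the partition and using monotone convergence gives

$$
-\mathbb E\log Q_\beta(T)\le-(1+\beta^2)\log\mathbb EQ_\beta(T)=\tfrac12(1+\beta^2)\log T+O(1).
$$

The last equality follows from the reflection principle. Now (5) gives $\gamma(\beta)\le(1+\beta^2)/2$.

For the lower bound, let $w$ be the Euclidean projection of $(W_j-W_{j-1})_{j\le k}$ onto the cone $\{w_1\ge\dots\ge w_k\ge0\}$. Then $\sum_jw_j(W_j-W_{j-1})=|w|^2$. This cone is the normal cone at a vertex of a signed permutahedron, and Amelunxen et al. (2014) show that its statistical dimension is

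$$
\mathbb E|w|^2=\tfrac12\sum_{j\le k}j^{-1}.
$$

On the event defining $Q_\beta(k)$, summation by parts with $w_{k+1}=0$ gives

$$
\sum_jw_j(B_j-B_{j-1})=\sum_j(w_j-w_{j+1})B_j\ge\beta|w|^2-w_1\ge\beta|w|^2-|w| .
$$

Given $W$, the left side is centered normal with variance $|w|^2$. Hence

$$
-\log Q_\beta(k)\ge\tfrac12(\beta|w|-1)_+^2\ge\tfrac12\beta^2|w|^2-\beta|w| .
$$

Take expectations, divide by $\log k$ and use (5) to obtain $\gamma(\beta)\ge\beta^2/4$. The bounds on $\chi$ follow from (1). ∎
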